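\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CalO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\CalN}{\mathcal N}
\newcommand{\Bt}{\mathbf t}
\newcommand{\BT}{\mathbf T}
\newcommand{\BZ}{\mathbf Z}
\newcommand{\Bj}{\mathbf j}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian Process Inference in Near-Linear Time for\\ Product Kernels on Noise-Free Scattered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
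Gaussian process (GP) regression with a product of state space kernels takes linear time on a grid, by means of kernel packets (KPs). For noise-free scattered data in two or more dimensions, the best guarantee known to us is quadratic in the sample size $n$. We prove that $n\,\mathrm{polylog}(n)$ operations suffice. The result holds in every fixed dimension, with probability tending to one for independent and Latin hypercube designs on a cube, and at every noise level including zero. It covers time-varying state space factors and Mat\'ern factors of any common smoothness. The posterior mean is computed to any precision, and means and variances at new points are returned in polylogarithmic time. The whole log-likelihood surface is returned as an explicit polynomial. For data drawn from the model, its maximizer is within $o(1)$ of the maximum of the exact log-likelihood. The proofs rest on two facts. First, the kernel matrix of a random design is spectrally equivalent, up to logarithms, to a sparse wavelet matrix plus a multiple of the identity. Second, the error of a randomized log-likelihood ratio is controlled by the Fisher--Rao distance between the two models compared.
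\end{abstract}

\section{Introduction}

Products of one-dimensional kernels are a standard choice for Gaussian process (GP) models of computer experiments. In that setting the observations carry no noise, and the inputs are usually scattered, for example by Latin hypercube sampling. Direct training costs $\CalO(n^3)$ operations for $n$ observations. In one dimension, state space (SS) models and kernel packets (KPs) reduce this to $\CalO(n)$. \citet{dtz} derive KPs from the forward and backward SS models of a stochastic differential equation (SDE), and they aim to carry fast training and logarithmic-time prediction over to scattered data in $D\ge2$ dimensions.

That last step has remained open. Their multi-dimensional packets are shown to vanish on the $2^D$ corner regions determined by a group of points. This leaves $D$ slabs that cross the whole domain, and neither a bound on the sparsity of the resulting matrices nor a bound on the number of solver iterations is proved. The second bound is the main obstacle. If the factors have Sobolev smoothness $s$, the noise-free kernel matrix has condition number about $n^{2s}$. Adding a nugget improves the conditioning but changes the model.

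In this work, we prove that near-linear training and polylogarithmic prediction are possible for the original model. There are three contributions.
\begin{enumerate}
\item We determine the kernel matrix of a random design, up to logarithmic factors, in the positive semidefinite order (Theorems~\ref{thm:design} and~\ref{thm:spectral}). The key step is a lower bound $n^{1-2s}/\mathrm{polylog}(n)$ on its smallest eigenvalue.
\item We obtain a solver of cost $n\,\mathrm{polylog}(n/\eps)$ for precision $\eps$, uniformly in the noise level. Posterior means and variances at points not known in advance then take polylogarithmic time.
\item We compute the log-likelihood as a function of all hyperparameters in near-linear time. The accuracy suffices to maximize the exact likelihood up to $o(1)$ and to recover the exact posterior of the hyperparameters up to $o(1)$ in total variation. No identifiability assumption is needed.
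\end{enumerate}

\subsection{Literature review}

Exact fast methods rely on structured inputs. Kalman filtering \citep{hs} and KPs \citep{cdt} treat the line. Kronecker formulas extend such methods to full, sparse and incomplete grids \citep{plumlee,cdt,hojlund}. Additive kernels on scattered data can be treated by back-fitting and multigrid \citep{zd}, which do not apply to products.

For product kernels on scattered data, \citet{lwg} multiply the kernel matrix by a vector exactly in $\CalO(n\log^{D-1}n)$ operations. Since conjugate gradients terminate after $n$ steps in exact arithmetic, this gives the quadratic guarantee mentioned above. \citet{ysm} approximate the same product through a sparse grid. Low-rank preconditioners \citep{falkon,wenger} reduce the iteration count when the noise is large enough, but without noise their rank must be almost $n$ (Remark~\ref{rem:lowrank}). Near-linear solvers without a nugget are known for Green's functions of elliptic operators \citep{sso}, such as isotropic Mat\'ern kernels. The operator behind a product kernel is not elliptic, and the kernel is singular whenever two points share one coordinate, so that theory does not apply.

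Several of our tools are known. The stability of least squares on random points is due to \citet{cdl}; for sparse grid wavelets see \citet{bohn} and \citet{lpu}. The dyadic expansion in Section~\ref{sec:dyadic} is the L\'evy--Ciesielski construction, developed for Gauss--Markov processes by \citet{tt} and used for first-order product kernels by \citet{dts}. Estimating variances from conditioned sample paths follows \citet{py}; see also \citet{wilson}. Randomized log-determinants go back to \citet{hutchinson} and \citet{hms}. \citet{sca} showed that a few random probes give efficient score equations when a good preconditioner is available. We supply such a preconditioner, and we control the entire likelihood surface with a number of probes that does not depend on the condition number.

\section{Preliminaries}

Let $y$ be a centered GP on $[0,1]^D$, $D\ge2$, with kernel $K_\theta$, where $\theta\in\Theta=[-1,1]^q$. We observe $y$ on a design $\BT=\{\Bt_1,\dots,\Bt_n\}$, with independent Gaussian noise of variance $\sigma_\theta^2=\sigma^2w(\theta)$. Here $w$ is a fixed positive function, analytic near $\Theta$. The level $\sigma\in[0,1]$ is arbitrary: it may be zero or depend on $n$. Write $\BZ$ for the data and $\Sigma_\theta=K_\theta(\BT,\BT)+\sigma_\theta^2I$. The posterior mean, posterior variance and log-likelihood are
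\begin{align}
\mu(\Bt)&=K_\theta(\Bt,\BT)\Sigma_\theta^{-1}\BZ,\label{eq:mean}\\
v(\Bt)&=K_\theta(\Bt,\Bt)-K_\theta(\Bt,\BT)\Sigma_\theta^{-1}K_\theta(\BT,\Bt),\label{eq:var}\\
L(\theta)&=-\tfrac12\big[\log\det\Sigma_\theta+\BZ^\top\Sigma_\theta^{-1}\BZ\big].\label{eq:lik}
\end{align}

We count operations in exact real arithmetic. Comparisons, elementary functions, standard normal draws and evaluations of the state covariance of a one-dimensional SS model have unit cost. Positive constants $c,C$ may change from line to line. They depend only on the kernel family, on $w$, on the bounds for the design density, and on the constants $A$ and $a$ introduced below, and the algorithms may use them. We assume that $n$ is large and write $\tO(x)$ for $\CalO(x\log^Cn)$. The order $\preceq$ is the positive semidefinite order, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{State space models and product kernels}\label{sec:factors}

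Our main example is $K_\theta(\Bt,\Bt')=\prod_{d=1}^Dk_{d,\theta}(t_d,t_d')$, where each factor is of one of the following types. All coefficients are analytic in $\theta$ near $\Theta$. Each factor has a fixed smoothness $s_d>1/2$.
\begin{enumerate}[label=(\Alph*)]
\item The kernel of the SDE
\[
y^{(m)}(t)+c_{m-1}(t;\theta)y^{(m-1)}(t)+\dots+c_0(t;\theta)y(t)=b(t;\theta)W(t),\qquad t\in[0,1],
\]
with white noise $W$. The coefficients are analytic as maps into $C[0,1]$, and $b>0$. The state $z=(y,\dots,y^{(m-1)})$ starts from $\CalN(0,\Pi_\theta)$, independently of $W$, with $\Pi_\theta\succ0$. Here $s_d=m$.
\item A stationary CARMA kernel, with spectral density $|p_{1,\theta}(i\xi)|^2/|p_{2,\theta}(i\xi)|^2$. The two real polynomials have fixed degrees and no zeros on the imaginary axis. Here $s_d=\deg p_2-\deg p_1\ge1$.
\item A Mat\'ern kernel, with spectral density $b_\theta(\omega_\theta^2+\xi^2)^{-s_d}$, where $b_\theta,\omega_\theta>0$ and $s_d=\nu_d+1/2$ is any real number above $1/2$.
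\end{enumerate}
We order the coordinates so that $s:=s_1\le s_2\le\dots\le s_D$.

\subsection{A reference kernel}

We use the spline wavelets on $[0,1]$ of \citet{dku}, of sufficiently high order. We number their levels from $0$ and include the coarsest scaling functions in level $0$. These functions $\psi_{j,l}$ have the following properties.
\begin{enumerate}[label=(W\arabic*)]
\item Level $j$ consists of between $c2^j$ and $C2^j$ explicit splines of fixed degree on the uniform mesh of width $2^{-j-j_0}$, where $j_0$ is fixed.
\item Each $\psi_{j,l}$ is supported in an interval of length $C2^{-j}$, and a point lies in at most $C$ such intervals of level $j$. Moreover $|\psi_{j,l}|\le C2^{j/2}$ and $|\psi_{j,l}'|\le C2^{3j/2}$.
\item For each $r\in\{0,s_1,\dots,s_D\}$, the system $\{2^{-jr}\psi_{j,l}\}$ is a Riesz basis of $H^r[0,1]$.
\end{enumerate}
Let $\psi_\lambda$ run over the $D$-fold tensor products. Each has a level vector $\Bj=(j_1,\dots,j_D)$, and we write $|\Bj|=\sum_dj_d$. Define
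\[
K^\circ(\Bt,\Bt')=\sum_\lambda\Lambda_\lambda\psi_\lambda(\Bt)\psi_\lambda(\Bt'),
\qquad \Lambda_\lambda=2^{-2\sum_ds_dj_d}\le2^{-2s|\Bj|}.
\]
By (W3), this is the reproducing kernel of $H^{s_1}[0,1]\otimes\dots\otimes H^{s_D}[0,1]$ under an equivalent norm. Our algorithms use only the following properties of $K_\theta$.

\begin{condition}\label{cond}
The following hold uniformly in $\theta\in\Theta$.
\begin{enumerate}[label=(\roman*)]
\item $cK^\circ\preceq K_\theta\preceq CK^\circ$.
\item $K_\theta(\Bt,\Bt')$ extends holomorphically to a fixed complex neighborhood of $\Theta$. On that neighborhood, $\|K^\circ(S,S)^{-1/2}K_\theta(S,S)K^\circ(S,S)^{-1/2}\|\le C$ for every finite set $S$.
\item For every $\eta\in(0,1/4)$ there is a vector-valued function $\phi$, of dimension at most $\eta^{-C}$, such that $|K_\theta(\Bt,\Bt')-\phi(\Bt)^\top\phi(\Bt')|\le\eta$ for all $\Bt,\Bt'$. The non-zero entries of $\phi(\Bt)$ can be listed in $\CalO(\log^C(1/\eta))$ operations.
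\end{enumerate}
\end{condition}

\subsection{Scattered designs}

Put
\[
J=\big\lfloor\log_2(n/\log^{D+1}n)\big\rfloor,\qquad J'=\big\lceil\log_2(n\log n)\big\rceil .
\]
Let $\Psi=[\psi_\lambda(\Bt_i)]$ have one row for each point and one column for each wavelet with $|\Bj|\le J$. It has $\CalO(n/\log^2n)$ columns and $\CalO(J^D)$ non-zero entries per row. Let $\Lambda$ be the diagonal matrix of the corresponding weights $\Lambda_\lambda$. A dyadic box is a product of dyadic intervals, whose lengths may differ.

\begin{definition}\label{def:regular}
The design $\BT$ is \emph{regular}, with constant $A\ge1$, if the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every dyadic box of volume $2^{-J}$ contains at most $An2^{-J}$ points.
\item For every $i$ there is $j(i)\in\{0,\dots,J'\}$ such that $\Bt_i+V_{j(i)}$ contains no other design point, where
\[
V_j=\{\mathbf x\in\Real^D:\ |x_1|<2^{-j},\ |x_2|<2^{j-J'}\}.
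\]
If $s_2>s_1$, we require $j(i)=J'$.
\item $\Psi^\top\Psi\succeq(n/A)I$.
\end{enumerate}
\end{definition}

Two independent points in the plane will be as close as about $1/n$ somewhere in the sample, so a single box shape isolates all points only if its volume is about $n^{-2}$. In (b), each point chooses its own shape, and volume of order $1/(n\log n)$ turns out to be enough.

A Latin hypercube design \citep{mckay} has $t_{i,d}=(\pi_d(i)-U_{i,d})/n$, where the $\pi_d$ are uniform random permutations, the $U_{i,d}$ are uniform on $[0,1]$, and all are independent. The centered version has $U_{i,d}=1/2$.

\begin{theorem}\label{thm:design}
In each of the following cases there is a constant $A$ such that $\BT$ is regular with probability $1-\CalO(\log^{-2}n)$:
\begin{enumerate}[label=(\Roman*),nosep]
\item $s_1=s_2$, and the points are i.i.d.\ with a density bounded above and away from zero on $[0,1]^D$;
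\item $s_1=s_2$, and $\BT$ is a Latin hypercube design;
\item the $s_d$ are arbitrary, and $\BT$ is a centered Latin hypercube design.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:design}.

\section{Kernel Packets and Preconditioning for Scattered Data}

We first use KPs to multiply by $\Sigma_\theta$, and then construct an approximate inverse.

\subsection{Dyadic kernel packets from SS models}\label{sec:dyadic}

We place the knots of the packets at dyadic points instead of design points. Their tensor products are then compactly supported, whatever the design.

Let $z$ be a centered Gauss--Markov process on $[0,1]$ with values in $\Real^p$ and covariance $R$. Let $y=Hz$ be scalar, with kernel $k$. For a dyadic interval $I=[l,r]$ with midpoint $x$, let $u_I$ be a standard normal vector whose entries form a basis for the span of the entries of
\[
z(x)-\E[z(x)\mid z(l),z(r)].
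\]
Define $u_\varnothing$ in the same way from $(z(0),z(1))$. Set $\phi_I(t)=\E[y(t)u_I]$ and $\phi_\varnothing(t)=\E[y(t)u_\varnothing]$. The entries of $\phi_I$ are linear combinations of those of $HR(\cdot,l)$, $HR(\cdot,x)$ and $HR(\cdot,r)$, and can be evaluated in $\CalO(p^3)$ operations.

\begin{lemma}\label{lem:dyadic}
The function $\phi_I$ vanishes outside the interior of $I$. If $\E(y(t)-y(t'))^2\le C_0|t-t'|$ for all $t,t'$, then
\[
\Big|k(t,t')-\phi_\varnothing(t)^\top\phi_\varnothing(t')-\sum_{|I|>2^{-j}}\phi_I(t)^\top\phi_I(t')\Big|\le C_02^{-j}.
\]
At most $p(j+2)$ of the scalar functions involved are non-zero at any given point.
\end{lemma}
\begin{proof}
By the Markov property, $u_I$ is independent of $\{z(t):t\notin(l,r)\}$. This gives the support and the count. It also shows that the vectors $u_\varnothing,u_I$ are mutually uncorrelated, since the three knots of any other dyadic interval at least as long as $I$ lie outside $(l,r)$. Hence the vectors in the display form an orthonormal basis for the span of the values of $z$ at multiples of $2^{-j}$. The expression inside the absolute value is the covariance of the residuals of $y(t)$ and $y(t')$ after projection on this span. Each residual has variance at most $C_02^{-j}$.
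\end{proof}

\begin{theorem}\label{thm:kernels}
Every product of factors of types (A), (B) and (C) satisfies Condition~\ref{cond}. So does any finite sum of such products with the same $(s_1,\dots,s_D)$. The condition is preserved if one also adds products in which some factors are replaced by $1$, such as additive terms.
\end{theorem}
The proof is in Appendix~\ref{app:kernels}.

\subsection{Algorithm and main theorem}

The next theorem says that on a regular design the wavelets with $|\Bj|>J$ act like white noise of variance about $n^{1-2s}$. Define
\begin{equation}\label{eq:B}
B=\Psi\Lambda\Psi^\top+\gamma I,\qquad\gamma=\sigma^2+n^{1-2s}.
\end{equation}

\begin{theorem}\label{thm:spectral}
Suppose that Condition~\ref{cond}(i) holds and $\BT$ is regular. Then $\Psi^\top\Psi\preceq CJ^DnI$, and for all $\theta\in\Theta$ and $\sigma\in[0,1]$,
\[
c\,(\log n)^{-2s}\,B\ \preceq\ \Sigma_\theta\ \preceq\ C\,(\log n)^{2s(D+1)+D-1}\,B .
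\]
\end{theorem}
The proof is in Appendix~\ref{app:spectral}.

\begin{remark}\label{rem:lowrank}
Let $\sigma=0$ and $1\le r\le c2^J$. By Theorem~\ref{thm:spectral} and Definition~\ref{def:regular}(c), the $(r+1)$-th largest eigenvalue of $\Sigma_\theta$ is at least $nr^{-2s}/\mathrm{polylog}(n)$, while all but $o(n)$ eigenvalues are $\tO(n^{1-2s})$. A preconditioner of the form ``rank $r$ plus a multiple of $I$'' therefore leaves a condition number of at least $(n/r)^{2s}/\mathrm{polylog}(n)$. The rank in \eqref{eq:B} is almost $n$. This is affordable because $\Psi$ is both sparse and well conditioned.
\end{remark}

By the Woodbury identity, $B^{-1}=\gamma^{-1}(I-\Psi G^{-1}\Psi^\top)$ with $G=\Psi^\top\Psi+\gamma\Lambda^{-1}$. Let $\beta=CJ^D\ge1$ be the bound on $\|\Psi\|^2/n$ from Theorem~\ref{thm:spectral}. The diagonal matrix $G_0=\beta(nI+\gamma\Lambda^{-1})$ satisfies
\begin{equation}\label{eq:G}
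(A\beta)^{-1}G_0\preceq G\preceq G_0 .
\end{equation}

\begin{algorithm}[h]
\caption{Applying the preconditioner $Q$}\label{alg:Q}
\textbf{Input:} a vector $x\in\Real^n$ and an iteration count $r$.
\begin{enumerate}[nosep]
\item Set $u=0$.
\item Repeat $r$ times: $u\leftarrow u+G_0^{-1}\big(\Psi^\top(x-\Psi u)-\gamma\Lambda^{-1}u\big)$.
\end{enumerate}
\textbf{Return:} $Qx:=(x-\Psi u)/\gamma$.
\end{algorithm}

\begin{lemma}\label{lem:Q}
Let $\BT$ be regular and $\eta\in(0,1/4)$. For some $r=\CalO(J^D\log(n/\eta))$, Algorithm~\ref{alg:Q} applies a symmetric matrix $Q$ with $B^{-1}\preceq Q\preceq(1+\eta)B^{-1}$. Its cost is $\CalO(rJ^Dn)$.
\end{lemma}
\begin{proof}
The loop returns $u=X\Psi^\top x$, where
\[
G^{1/2}XG^{1/2}=I-(I-G^{1/2}G_0^{-1}G^{1/2})^r .
\]
Thus $X$ is symmetric, and \eqref{eq:G} gives $0\preceq G^{-1}-X\preceq e^{-r/(A\beta)}G^{-1}$. Since $\Psi G^{-1}\Psi^\top\preceq I$, we get $0\preceq Q-B^{-1}\preceq e^{-r/(A\beta)}\gamma^{-1}I$. Finally $\gamma^{-1}I\preceq n^CB^{-1}$, because $\|B\|/\gamma\le n^C$.
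\end{proof}

We measure the accuracy of a likelihood ratio on the scale
\begin{equation}\label{eq:delta}
\delta(\theta,\theta')=\big\|\log\big(\Sigma_{\theta'}^{-1/2}\Sigma_\theta\Sigma_{\theta'}^{-1/2}\big)\big\|_F .
\end{equation}
This is $\sqrt2$ times the Fisher--Rao distance between the two laws of $\BZ$, taken in the family of all centered Gaussian laws. Infinitesimally, $\delta^2/2$ is the quadratic form of the Fisher information, so $\delta$ measures distance in standard errors.

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that Condition~\ref{cond} holds and $\BT$ is regular. Fix $a\ge1$. The following hold uniformly in $\sigma\in[0,1]$. In part 1, $\eps\in(0,1/2]$ is arbitrary. In parts 2--4, $\eps\in[n^{-a},1/2]$.
\begin{enumerate}
\item \emph{Posterior mean.} Given $\theta$ and $\BZ$, a deterministic algorithm finds $\alpha$ with $\|\alpha-\Sigma_\theta^{-1}\BZ\|\le\eps\|\BZ\|$ in $\CalO(n\log^C(n/\eps))$ operations. It then evaluates $\mu(\Bt)$ at any $\Bt$, with error at most $\eps\|\BZ\|$, in $\CalO(\log^C(n/\eps))$ operations.
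\item \emph{Posterior variance.} Given $\theta$, and after $\tO(n/\eps^2)$ operations, a randomized algorithm returns $\widehat v(\Bt)$ for any $\Bt$ in $\tO(1/\eps^2)$ operations. For each fixed $\Bt$, with probability at least $1-n^{-a}$,
\[
|\widehat v(\Bt)-v(\Bt)|\le\eps\,v(\Bt)+n^{-a}.
\]
\item \emph{Likelihood surface.} Given any $\BZ$ with $\|\BZ\|\le n^a$, a randomized algorithm returns a polynomial $P$ of degree $\CalO(\log n)$ in $\tO(n/\eps^2)$ operations. With probability at least $1-n^{-a}$,
\begin{equation}\label{eq:surface}
\big|[P(\theta)-P(\theta')]-[L(\theta)-L(\theta')]\big|\le\eps\,\big(1+\delta(\theta,\theta')\big)\quad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
\item \emph{Training.} Let $\BZ\sim\CalN(0,\Sigma_{\theta_0})$ for some unknown $\theta_0\in\Theta$. In $\tO(n/\eps^2)$ operations one obtains a polynomial $P$ and a point $\widetilde\theta\in\Theta$ such that, with probability at least $1-n^{-a}$,
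\[
L(\widetilde\theta)\ge\max_{\theta\in\Theta}L(\theta)-\eps .
\]
On the same event, for any fixed prior density $\pi$ bounded above and away from zero on $\Theta$, the laws proportional to $e^P\pi$ and $e^L\pi$ are within $\eps$ in total variation, once $n$ is large.
\end{enumerate}
\end{theorem}

The log-likelihood $L$ is not divided by $n$. Taking $\eps=1/\log n$ gives errors $o(1)$ in part 4 at total cost $\tO(n)$. The term $n^{1-2s}I$ in \eqref{eq:B} enters only the preconditioner, and all four guarantees refer to the original model.

\section{Training and Prediction Algorithms}

This section and Appendix~\ref{app:lik} prove Theorem~\ref{thm:main}. We use a tolerance $\eta=(\eps/n)^{C_*}$, where the constant $C_*$ is chosen last and sufficiently large. Let $\phi$ be given by Condition~\ref{cond}(iii), let $\Phi$ have rows $\phi(\Bt_i)^\top$, and put
\[
\widetilde\Sigma_\theta=\Phi\Phi^\top+\sigma_\theta^2I .
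\]
We store vectors indexed by features sparsely, in search trees. Then a product with $\widetilde\Sigma_\theta$, or with $Q$, costs $\CalO(n\log^C(n/\eps))$ operations. Theorem~\ref{thm:spectral} and the boundedness of $K_\theta$ give
\begin{equation}\label{eq:perturb}
\|\Sigma_\theta\|\le Cn,\quad\|\Sigma_\theta^{-1}\|\le n^{2s},\quad
\|\widetilde\Sigma_\theta-\Sigma_\theta\|\le n\eta,\quad
\|\widetilde\Sigma_\theta^{-1}-\Sigma_\theta^{-1}\|\le2n^{4s+1}\eta .
\end{equation}
With Lemma~\ref{lem:Q}, it follows that the matrices
\[
M_\theta=Q^{1/2}\Sigma_\theta Q^{1/2},\qquad\widetilde M_\theta=Q^{1/2}\widetilde\Sigma_\theta Q^{1/2}
\]
have their spectra in $[1/\kappa,\kappa]$ for all $\theta\in\Theta$, where $\kappa=\tO(1)$.

\subsection{Computation of the posterior mean \eqref{eq:mean}}

Run conjugate gradients on $\widetilde\Sigma_\theta\alpha=\BZ$ with preconditioner $Q$. The preconditioned condition number is at most $\kappa^2$, so $\CalO(\kappa\log(n/\eta))$ iterations give $\|\alpha-\widetilde\Sigma_\theta^{-1}\BZ\|\le\eta\|\BZ\|$. By \eqref{eq:perturb}, $\|\alpha-\Sigma_\theta^{-1}\BZ\|\le3n^{4s+1}\eta\|\BZ\|$. Store the sparse vector $\Phi^\top\alpha$, and answer a query $\Bt$ with $\phi(\Bt)^\top(\Phi^\top\alpha)$. Only the non-zero entries of $\phi(\Bt)$ are needed. The error is at most
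\[
\sqrt n\,\eta\|\alpha\|+C\sqrt n\,\|\alpha-\Sigma_\theta^{-1}\BZ\|\le\eps\|\BZ\| .
\]
This proves part 1.

\subsection{Computation of the posterior variance \eqref{eq:var}}

Let $\xi$ be a standard normal vector indexed by the features. Each entry is drawn when first needed and then stored. Let $e\sim\CalN(0,I_n)$ be independent of $\xi$, and set
\[
\BZ'=\Phi\xi+\sigma_\theta e,\qquad
\rho(\Bt)=\phi(\Bt)^\top\big(\xi-\Phi^\top\widetilde\Sigma_\theta^{-1}\BZ'\big).
\]
Then $\rho(\Bt)$ is centered Gaussian. Its variance $\widetilde v(\Bt)$ is \eqref{eq:var} with $K_\theta$ replaced by the kernel $\phi(\Bt)^\top\phi(\Bt')$. By \eqref{eq:perturb}, $|\widetilde v(\Bt)-v(\Bt)|\le n^{-a-1}$ for large $C_*$.

Prepare $N=\lceil C\eps^{-2}\log n\rceil$ independent copies of $\rho$, with one solve each, and let $\widehat v(\Bt)$ be the average of their squares at $\Bt$. With exact solves, $\widehat v(\Bt)$ has the law of $\widetilde v(\Bt)\chi^2_N/N$. It is therefore within $\eps\widetilde v(\Bt)$ of $\widetilde v(\Bt)$ with probability at least $1-n^{-a-1}$. All copies satisfy $\|\BZ'\|\le n$, except with probability $Ne^{-cn}$. On these two events, the errors of the solves change $\widehat v(\Bt)$ by at most $n^{-a-1}$. This proves part 2.

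\subsection{Computation of the log-likelihood \eqref{eq:lik}}

Since $\log\det\Sigma_\theta=\tr\log M_\theta-\log\det Q$, and $Q$ does not depend on $\theta$, we estimate $L$ up to a constant by
\begin{equation}\label{eq:Lhat}
\widehat L(\theta)=-\frac1{2N}\sum_{i=1}^N\zeta_i^\top(\log M_\theta)\zeta_i-\frac12\BZ^\top\Sigma_\theta^{-1}\BZ .
\end{equation}
The probes $\zeta_i\sim\CalN(0,I_n)$ are independent, and the same probes are used for all $\theta$. A single value of $\widehat L$ can have a random error of order $\sqrt{n/N}$. Differences are far more accurate, because
\begin{equation}\label{eq:emi}
\|\log M_\theta-\log M_{\theta'}\|_F\le\delta(\theta,\theta').
\end{equation}
Indeed, $\|\log(Y^{-1/2}XY^{-1/2})\|_F$ is a metric on positive definite matrices, is invariant under congruence, and dominates $\|\log X-\log Y\|_F$ \citep[Section~6.1]{bhatia}. Thus $\widehat L(\theta)-\widehat L(\theta')$ is unbiased for $L(\theta)-L(\theta')$, with variance at most $\delta(\theta,\theta')^2/(2N)$.

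\begin{algorithm}[h]
\caption{Computing the log-likelihood surface}\label{alg:L}
\textbf{Input:} $\BT$, $\BZ$ and $\eps$.
\begin{enumerate}[nosep]
\item Draw $N=\lceil C\eps^{-2}\log n\rceil$ vectors $g_i=\Psi\Lambda^{1/2}\xi_i+\sqrt\gamma\,e_i$, with independent standard normal $\xi_i,e_i$.
\item Choose a polynomial $f$ of degree $\tO(1)$ with $|f-\log|\le\eta$ on $[1/\kappa,\kappa]$, for instance a Taylor polynomial at $\kappa$.
\item At each node $\theta$ of a tensor Chebyshev grid with $\lceil C\log n\rceil$ nodes per coordinate, compute
\[
-\frac1{2N}\sum_{i=1}^Ng_i^\top Q\,f(\widetilde\Sigma_\theta Q)\,g_i-\frac12\BZ^\top\alpha_\theta ,
\]
where $\alpha_\theta$ is the computed solution of $\widetilde\Sigma_\theta\alpha=\BZ$.
\end{enumerate}
\textbf{Return:} the polynomial $P$ that interpolates these values.
\end{algorithm}

Algorithm~\ref{alg:L} evaluates \eqref{eq:Lhat} without matrix square roots. It uses $\tO(N)$ products with $\widetilde\Sigma_\theta$ and $Q$, so its cost is $\tO(n/\eps^2)$. Appendix~\ref{app:lik} proves that it satisfies parts 3 and 4.

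\section{Conclusion}

For product SS and Mat\'ern kernels on random scattered designs, training takes near-linear time and prediction takes polylogarithmic time, even without noise. Unlike the one-dimensional KP algorithm, the method is iterative: it reaches a prescribed precision, and the cost for variances and likelihoods grows like $\eps^{-2}$. The guarantees concern regular designs on a box, not arbitrary point sets. The powers of $\log n$ grow with $D$, $s$ and $q$ and have not been optimized, and we make no claim about running times at practical sample sizes.

\appendix

\section{Technical Details for the Kernel Matrix}\label{app:spectral}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
By Condition~\ref{cond}(i) and $c\le w\le C$, we may replace $\Sigma_\theta$ by $K^\circ(\BT,\BT)+\sigma^2I$.

\emph{Upper bounds.} For any level vector $\Bj$, let $\Psi_\Bj$ be the matrix of values of the wavelets of level $\Bj$ on $\BT$. By (W2), the $(i,i')$ entry of $\Psi_\Bj\Psi_\Bj^\top$ is at most $C2^{|\Bj|}$ in absolute value. It vanishes unless $|t_{i,d}-t_{i',d}|\le C2^{-j_d}$ for every $d$. For fixed $i$, this region of the cube is covered by $C\max(1,2^{J-|\Bj|})$ dyadic boxes of volume $2^{-J}$. Bounding row sums by Definition~\ref{def:regular}(a) gives
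\[
\|\Psi_\Bj\Psi_\Bj^\top\|\le Cn\max(1,2^{|\Bj|-J}).
\]
Summing over $|\Bj|\le J$ yields $\|\Psi\|^2\le CJ^Dn$. For the remaining levels, since $2s>1$,
\begin{align*}
\|K^\circ(\BT,\BT)-\Psi\Lambda\Psi^\top\|
&\le Cn\sum_{r>J}(r+1)^{D-1}2^{-2sr}2^{r-J}\\
&\le Cn2^{-2sJ}J^{D-1}\le Cn^{1-2s}(\log n)^{2s(D+1)+D-1}.
\end{align*}
This proves the upper bound on $\Sigma_\theta$.

\emph{Lower bound.} We interpolate an arbitrary non-zero vector $x\in\Real^n$ by a function of small norm. Fix $\chi\in C_c^\infty(-1/2,1/2)$ with $\chi(0)=1$, and define on $\Real^2$
\[
h=\sum_{j=0}^{J'}h_j,\qquad
h_j(t_1,t_2)=\sum_{i:\,j(i)=j}x_i\,\chi\big(2^j(t_1-t_{i,1})\big)\,\chi\big(2^{J'-j}(t_2-t_{i,2})\big).
\]
By Definition~\ref{def:regular}(b), the $i$-th bump vanishes at all other design points, so $h(t_{i,1},t_{i,2})=x_i$. Two bumps in the same $h_j$ have disjoint supports, since otherwise $\Bt_{i'}\in\Bt_i+V_j$.

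Write $\|g\|_*^2=\int(1+\xi_1^2)^{s_1}(1+\xi_2^2)^{s_2}|\widehat g(\xi)|^2d\xi$. The rescaled function $g_j(u_1,u_2)=h_j(2^{-j}u_1,2^{j-J'}u_2)$ is a combination of disjointly supported translates of $\chi\otimes\chi$. Raising both exponents in $\|\cdot\|_*$ to the integer $\lceil s_2\rceil$ increases the norm and makes these translates orthogonal. Hence $\|g_j\|_*^2\le C\sum_{i:j(i)=j}x_i^2$. Using $1+b^2\xi^2\le b^2(1+\xi^2)$ for $b\ge1$, a change of variables gives
\[
\|h_j\|_*^2\le2^{(2s_1-1)j+(2s_2-1)(J'-j)}\|g_j\|_*^2=2^{(2s-1)J'}\|g_j\|_*^2 .
\]
The equality holds because $s_1=s_2$, or $j=J'$, or $g_j=0$. By the Cauchy--Schwarz inequality over $j$,
\[
\|h\|_*^2\le C(J'+1)2^{(2s-1)J'}\|x\|^2\le Cn^{2s-1}(\log n)^{2s}\|x\|^2 .
\]
Restrict $h$ to $[0,1]^2$ and regard it as constant in the other coordinates. Its norm in the reproducing kernel Hilbert space of $K^\circ$ is at most $C\|h\|_*$. The reproducing property now gives
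\[
\|x\|^2=\sum_ix_ih(\Bt_i)\le C\|h\|_*\big(x^\top K^\circ(\BT,\BT)x\big)^{1/2}.
\]
Therefore $K^\circ(\BT,\BT)\succeq cn^{1-2s}(\log n)^{-2s}I$. Averaging this with $K^\circ(\BT,\BT)\succeq\Psi\Lambda\Psi^\top$ and adding $\sigma^2I$ completes the proof.
\end{proof}

\section{Technical Details for Random Designs}\label{app:design}

We use the matrix Chernoff inequality for adapted sequences \citep[Theorem~3.1]{tropp}. Let $X_i$ be an adapted sequence of positive semidefinite $p\times p$ matrices with $\|X_i\|\le R$, and let $\E_{i-1}$ denote conditional expectation given the past. Then, for every $b>0$,
\begin{equation}\label{eq:chernoff}
\mathbb P\Big\{\lambda_{\min}\Big(\sum_iX_i\Big)\le\frac b2\ \text{ and }\ \lambda_{\min}\Big(\sum_i\E_{i-1}X_i\Big)\ge b\Big\}\le p\,e^{-b/(8R)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
We first treat (I) and (II). In both cases there is a constant $\varrho$ such that any $r$ of the points have joint density at most $\varrho^r$. This is clear in (I). In (II) the density is at most $[n^r/(n(n-1)\cdots(n-r+1))]^D\le e^{Dr}$.

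\emph{Property (a).} Put $b=n2^{-J}\ge\log^{D+1}n$ and $r=\lceil e^2\varrho b\rceil$. A given box of volume $2^{-J}$ contains $r$ or more points with probability at most
\[
\binom nr(\varrho2^{-J})^r\le(e\varrho b/r)^r\le e^{-r}.
\]
There are at most $(J+1)^{D-1}2^J\le n$ such dyadic boxes, and a union bound applies.

\emph{Property (b).} Suppose that no $j$ works for the point $\Bt_i$. For each $i'\ne i$, the set of $j$ with $\Bt_{i'}-\Bt_i\in V_j$ is an interval of integers, and these intervals cover $\{0,\dots,J'\}$. Repeatedly choose an interval containing the first uncovered integer, and cover up to its right end. This partitions $\{0,\dots,J'\}$ into $r$ consecutive blocks, for some $r\ge1$. It also attaches to the blocks $r$ distinct points, each lying in $\Bt_i+\bigcap_jV_j$, where the intersection runs over its block.

For a block of length $\ell$, this set meets the cube in volume at most $8\cdot2^{-J'}2^{-\ell}$. The block lengths sum to $J'+1$, and there are $\binom{J'}{r-1}$ partitions into $r$ blocks. Put $x=8\varrho n2^{-J'}\le8\varrho/\log n$. A union bound over $i$, the partition and the attached points shows that (b) fails with probability at most
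\[
n\sum_{r\ge1}\binom{J'}{r-1}n^r\varrho^{r+1}\big(8\cdot2^{-J'}\big)^r2^{-J'-1}
=\frac{x^2}{16}(1+x)^{J'}=\CalO(\log^{-2}n).
\]

\emph{Property (c).} Let $\psi(\Bt)$ be the vector of wavelets with $|\Bj|\le J$, and put $X_i=\psi(\Bt_i)\psi(\Bt_i)^\top$. By (W2),
\[
\|X_i\|\le C\sum_{|\Bj|\le J}2^{|\Bj|}\le Cn/\log^2n .
\]
In case (I), (W3) gives $\E X_i\succeq cI$. By \eqref{eq:chernoff}, (c) then fails with probability at most $ne^{-c\log^2n}$.

In case (II), use only the first $n_0=\lfloor\tau n\rfloor$ points, for a small constant $\tau$. Let $O_d\subset[0,1]$ be the union of the strata of length $1/n$ that they occupy in coordinate $d$. Consider a cell $I$ of the mesh of width $h=2^{-J-j_0}$. It meets at most $2nh$ strata, and the number of occupied ones among them is hypergeometric with mean at most $2\tau nh$. Since $nh\ge c\log^3n$, Hoeffding's inequality and a union bound show that
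\begin{equation}\label{eq:occupied}
|O_d\cap I|\le4\tau h\quad\text{for all $d$ and $I$,}
\end{equation}
except with probability $Cne^{-c\log^3n}$.

Let $g=x^\top\psi$. In each variable, $g$ is a polynomial of fixed degree on every cell, and such polynomials satisfy $\sup_Ig^2\le C_1h^{-1}\int_Ig^2$. Under \eqref{eq:occupied} we thus have $\int_{\{t_d\in O_d\}}g^2\le4\tau C_1\int g^2$. Take $\tau=1/(8DC_1)$. For $i\le n_0$, the conditional law of $\Bt_i$ is uniform on the product of the strata still free. Its density is therefore at least $1$ on $\prod_d([0,1]\setminus O_d)$. Hence, on the event \eqref{eq:occupied},
\[
x^\top(\E_{i-1}X_i)x\ge\tfrac12\int g^2\ge c\|x\|^2\qquad\text{for all $x$ and all $i\le n_0$.}
\]
Now \eqref{eq:chernoff} and $\Psi^\top\Psi\succeq\sum_{i\le n_0}X_i$ give (c).

\emph{Case (III).} The first coordinates are at least $1/n\ge2^{-J'}$ apart, so (b) holds with $j(i)=J'$. The design arises from a Latin hypercube design $\BT'$ by moving each coordinate by at most $1/(2n)$. The proofs of (a) and (c) for $\BT'$ did not use $s_1=s_2$, so we may assume both. A dyadic box of volume $2^{-J}$ has all sides at least $1/n$. Hence (a) holds for $\BT$ with constant $3^DA$.

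Let $\Psi'$ be the wavelet matrix of $\BT'$, and let $|\Bj|\le J$. By (W2), the entries of $\Psi_\Bj-\Psi'_\Bj$ are at most $C2^{|\Bj|/2}2^J/n$ in absolute value. There are at most $C$ non-zero entries per row and $Cn2^{-|\Bj|}$ per column. So $\|\Psi_\Bj-\Psi'_\Bj\|^2\le Cn(2^J/n)^2$, and
\[
\|\Psi-\Psi'\|^2\le CnJ^D(2^J/n)^2=o(n).
\]
Thus (c) passes from $\BT'$ to $\BT$, with a larger constant.
\end{proof}

\section{Technical Details for the Kernel Classes}\label{app:kernels}

\begin{proof}[Proof of Theorem~\ref{thm:kernels}]
\emph{Parts (i) and (ii) for one factor.} Let $k^\circ$ be the corresponding factor of $K^\circ$, and let $\mathsf m=\sum_ix_i\delta_{t_i}$ with $t_i\in[0,1]$. By (W3), the quadratic form of $k^\circ$ at $x$ is equivalent to the squared norm of $\mathsf m$ in the dual of $H^{s_d}[0,1]$. This in turn is equivalent to $\int|\widehat{\mathsf m}(\xi)|^2(1+\xi^2)^{-s_d}d\xi$.

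For types (B) and (C), the spectral density lies between constant multiples of $(1+\xi^2)^{-s_d}$, which gives (i). It extends holomorphically in $\theta$, after writing $|p(i\xi)|^2=p(i\xi)p(-i\xi)$ in type (B). By compactness, the extension is bounded by $C(1+\xi^2)^{-s_d}$ on a small complex neighborhood of $\Theta$. The Cauchy--Schwarz inequality gives (ii).

For type (A), let $\mathcal G_\theta:\Real^m\oplus L^2[0,1]\to H^m[0,1]$ send an initial state and a forcing term to the solution of the differential equation. It is the inverse of a bounded invertible operator that is analytic in $\theta$. Hence $\mathcal G_\theta$ and its inverse are holomorphic and bounded near $\Theta$. The bilinear form of the kernel at $\mathsf m,\mathsf m'$ is
\[
\big\langle\operatorname{diag}\big(\Pi_\theta,b(\cdot\,;\theta)^2\big)\,\mathcal G_\theta^\top\mathsf m,\ \mathcal G_\theta^\top\mathsf m'\big\rangle ,
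\]
and (i) and (ii) follow.

\emph{Part (iii) for one factor.} Types (A) and (B), and type (C) with integer $s_d$, are outputs of Gauss--Markov processes of fixed dimension. Since $s_d\ge1$, part (i) gives $\E(y(t)-y(t'))^2\le C|t-t'|$. Lemma~\ref{lem:dyadic} applies with $j=\CalO(\log(1/\eta))$.

For the other Mat\'ern kernels we use a rational approximation, as in \citet{bp}; see \citet{bms} for a related Markov approximation. Write $s_d=r+\alpha$ with $r$ an integer and $0<\alpha<1$. For $x=\omega_\theta^2+\xi^2\ge c$,
\[
x^{-\alpha}=\frac{\sin\pi\alpha}{\pi}\int_\Real\frac{e^{(1-\alpha)u}}{x+e^u}\,du .
\]
The integrand is holomorphic for $|\operatorname{Im}u|\le\pi/2$, and its absolute integral along each horizontal line in that strip is at most $Cx^{-\alpha}$. The trapezoidal rule with step $h\le1$ therefore has error at most $Cx^{-\alpha}e^{-\pi^2/h}$ \citep[Theorem~5.1]{tw}. Fix $\alpha'\in[0,\alpha)$ with $r+\alpha'>1/2$. We have $x+e^u\ge x^{\alpha'}e^{(1-\alpha')u}$ and $x+e^u\ge x$. So dropping the nodes with $|u|>U$ adds an error of at most $Ce^{-cU}x^{-\alpha'}$.

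Take $1/h$ and $U$ of order $\log(1/\eta)$, multiply by $b_\theta x^{-r}$, and integrate over $\xi$. The kernel is then within $\eta/2$ of a positive combination of $\CalO(\log^2(1/\eta))$ kernels with spectral densities $x^{-r}(x+e^u)^{-1}$. The weights sum to at most $\eta^{-C}$. Each of these kernels has an explicit stationary SS model of dimension $r+1$. Its spectral density is at most $C(1+\xi^2)^{-1}$, so Lemma~\ref{lem:dyadic} applies with a uniform $C_0$. Concatenating the weighted packets, with $j=\CalO(\log(1/\eta))$, proves (iii).

\emph{Products and sums.} On a product grid all kernel matrices are Kronecker products, so (i) and (ii) pass from the factors to their product. Both are bounds on forms, so they restrict to subsets of a grid, and every finite set is such a subset. For (iii), take the tensor product of the feature vectors of the factors. For a sum, add the bounds and concatenate the features. The constant kernel $1$ satisfies (ii), (iii) and the upper bound in (i), which gives the last assertion.
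\end{proof}

\section{Technical Details for the Log-Likelihood}\label{app:lik}

For a symmetric matrix $S$ and a standard normal vector $\zeta$ we use the bound
\begin{equation}\label{eq:chaos}
\mathbb P\big\{|\zeta^\top S\zeta-\tr S|>2\|S\|_F\sqrt u+2\|S\|u\big\}\le2e^{-u}
\end{equation}
\citep[Example~2.12]{blm}. The probes in \eqref{eq:Lhat} all satisfy $\|\zeta_i\|^2\le2n$, except with probability $Ne^{-cn}$. We work on that event.

\begin{lemma}\label{lem:holo}
Let $\|\BZ\|\le n^a$. There is a constant $r_0>0$ such that $L$ and $\widehat L$ are holomorphic and bounded by $n^C$ on the complex $r_0$-neighborhood of $\Theta$. In particular, both are $n^C$-Lipschitz on $\Theta$. Moreover, $\delta(\theta,\theta')\le C\sqrt n\,|\theta-\theta'|$ for $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le r_0$.
\end{lemma}
\begin{proof}
Fix $\theta'\in\Theta$. By Condition~\ref{cond}(i) and (ii), the matrix $\Sigma_{\theta'}^{-1/2}\Sigma_\theta\Sigma_{\theta'}^{-1/2}$ is holomorphic in $\theta$ and bounded by $C$ on a fixed neighborhood of $\Theta$. Cauchy's estimate gives a constant $r_0$ with
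\[
\|\Sigma_{\theta'}^{-1/2}\Sigma_\theta\Sigma_{\theta'}^{-1/2}-I\|\le C|\theta-\theta'|\le\tfrac12
\qquad\text{for complex $\theta$ with }|\theta-\theta'|\le r_0 .
\]
This proves the bound on $\delta$. It also gives $\|\Sigma_\theta^{-1}\|\le2n^{2s}$, $\|M_\theta\|\le2\kappa$ and $\operatorname{Re}(x^*M_\theta x)\ge\|x\|^2/(2\kappa)$. Hence $\|(M_\theta+uI)^{-1}\|\le(u+1/(2\kappa))^{-1}$ for $u\ge0$, and
\[
\log M_\theta=\int_0^\infty(M_\theta-I)(M_\theta+uI)^{-1}\frac{du}{1+u}
\]
is holomorphic with norm at most $C\kappa^2$. The claims follow from \eqref{eq:Lhat}, the identity $\log\det\Sigma_\theta=\tr\log M_\theta-\log\det Q$, and $|\log\det Q|\le Cn\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
We first compare $P$ with $\widehat L$. The vectors $g_i$ in Algorithm~\ref{alg:L} have law $\CalN(0,B)$. By Lemma~\ref{lem:Q}, the covariance of $Q^{1/2}g_i$ has its spectrum in $[1,1+\eta]$. By Pinsker's inequality, the joint law of these $N$ vectors is within $\eta\sqrt{nN}$ of the standard normal law in total variation. We may therefore couple them with the probes so that $\zeta_i=Q^{1/2}g_i$ for all $i$, except with probability $n^{-a-1}$. Then
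\[
g_i^\top Q\,f(\widetilde\Sigma_\theta Q)\,g_i=\zeta_i^\top f(\widetilde M_\theta)\zeta_i .
\]
By \eqref{eq:perturb}, $(1-\eta')M_\theta\preceq\widetilde M_\theta\preceq(1+\eta')M_\theta$ with $\eta'=n^{2s+1}\eta$. The logarithm is operator monotone, so $\|f(\widetilde M_\theta)-\log M_\theta\|\le\eta+2\eta'$. For large $C_*$, the values computed in step 3 are thus within $n^{-a-2}$ of $\widehat L(\theta)$.

For a function that is holomorphic and bounded on a fixed neighborhood of $[-1,1]$, Chebyshev interpolation of degree $\ell$ has error $Ce^{-c\ell}$ times that bound. Its Lebesgue constant is $\CalO(\log\ell)$ \citep[Theorems~8.2 and~15.2]{trefethen}. Applying these facts in one coordinate at a time, with Lemma~\ref{lem:holo} and $\ell$ a large multiple of $\log n$, we obtain
\begin{equation}\label{eq:PL}
\sup_\Theta|P-\widehat L|\le n^{-a-1}.
\end{equation}

We next compare $\widehat L$ with $L$. Put $\Delta=\widehat L-L$ and $S=\log M_\theta-\log M_{\theta'}$. Then
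\[
\Delta(\theta)-\Delta(\theta')=-\frac1{2N}\sum_{i=1}^N(\zeta_i^\top S\zeta_i-\tr S).
\]
Apply \eqref{eq:chaos} to the block diagonal matrix with $N$ blocks $S/(2N)$, and use \eqref{eq:emi}. If $N\ge16u/\eps^2$, then with probability at least $1-2e^{-u}$,
\[
|\Delta(\theta)-\Delta(\theta')|\le\big(\sqrt{u/N}+u/N\big)\,\delta(\theta,\theta')\le\tfrac\eps2\,\delta(\theta,\theta').
\]
By Lemma~\ref{lem:holo}, there is a grid of $n^C$ points in $\Theta$ such that rounding to the grid changes $\Delta$ by at most $n^{-a-1}$ and moves a point by at most $n^{-a-1}$ in $\delta$. Take $u$ to be a large multiple of $\log n$. The last display then holds for all pairs of grid points, except with probability $n^{-a-1}$. The triangle inequality for $\delta$, together with \eqref{eq:PL} and $\eps\ge n^{-a}$, yields \eqref{eq:surface}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 4]
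We have $\|\BZ\|\le n$ except with probability $e^{-cn}$. Apply part 3 with exponent $a+1$ and accuracy $\eps'=\eps/\log n$. Write $\delta(\theta)=\delta(\theta,\theta_0)$.

Let $\zeta=\Sigma_{\theta_0}^{-1/2}\BZ$ and $X=\Sigma_{\theta_0}^{1/2}\Sigma_\theta^{-1}\Sigma_{\theta_0}^{1/2}$. By Condition~\ref{cond}(i), the eigenvalues $x_i$ of $X$ lie in $[c,C]$. We have $\delta(\theta)^2=\sum_i\log^2x_i$ and
\[
L(\theta)-L(\theta_0)=-\frac12\sum_i(x_i-1-\log x_i)-\frac12\big[\zeta^\top(X-I)\zeta-\tr(X-I)\big].
\]
The first term is at most $-c\,\delta(\theta)^2$. By \eqref{eq:chaos}, the second is at most $C(\delta(\theta)\sqrt u+u)$ with probability at least $1-2e^{-u}$. We again take a union bound over a grid, with $u=C\log n$, and extend it by Lemma~\ref{lem:holo}. Combining the result with \eqref{eq:surface} shows that, with probability at least $1-n^{-a}$,
\begin{equation}\label{eq:local}
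\max\{L(\theta)-L(\theta_0),\ P(\theta)-P(\theta_0)\}\le-c\,\delta(\theta)^2+C\log n\qquad\text{for all }\theta\in\Theta .
\end{equation}
Let $\Theta_0=\{\theta\in\Theta:\delta(\theta)^2\le C_2\log n\}$. For any prescribed $C_3$, we can choose $C_2$ so that both differences in \eqref{eq:local} are below $-C_3\log n$ outside $\Theta_0$. On $\Theta_0$, by \eqref{eq:surface}, the oscillation of $P-L$ is at most
\[
\eps'\big(1+2\sqrt{C_2\log n}\big)\le\eps/4 .
\]

Let $\widetilde\theta$ maximize $P$ over $\Theta$ up to $\eps/2$. Both $\widetilde\theta$ and any maximizer of $L$ lie in $\Theta_0$, so $L(\widetilde\theta)\ge\max_\Theta L-\eps$. To find $\widetilde\theta$, recall that the number $q$ of variables is fixed. Whether $P$ reaches a given level on a given box can then be decided in a number of arithmetic operations polynomial in $\deg P$ \citep[Theorem~1.1]{renegar}. By \eqref{eq:PL} and Markov's inequality for polynomials, $P$ and its gradient are bounded by $n^C$ on $\Theta$. Bisection on the level and then on the box therefore needs $\CalO(\log n)$ such decisions, at total cost $\tO(1)$.

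It remains to compare the two posteriors. By Lemma~\ref{lem:holo} and \eqref{eq:surface}, both differences in \eqref{eq:local} are at least $-2$ within distance $n^{-C}$ of $\theta_0$. Hence
\[
\int_\Theta e^{L-L(\theta_0)}\pi\ge n^{-C_4},\qquad\int_\Theta e^{P-P(\theta_0)}\pi\ge n^{-C_4},
\]
where $C_4$ does not depend on $C_2$. Choose $C_3=C_4+a+1$. Each posterior then gives mass at most $n^{-a-1}$ to $\Theta\setminus\Theta_0$. Conditioned on $\Theta_0$, their density ratio lies in $[e^{-\eps/4},e^{\eps/4}]$. Their total variation distance is thus at most $e^{\eps/4}-1+2n^{-a-1}\le\eps$.
\end{proof}

\end{document}
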